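# Reading Causal Effects from Heteroscedasticity: A Short Proof of Identifiability under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hidden confounders can make a linear causal model unidentifiable, and valid instruments that would restore identification are often lacking. Zou, Li and Lin (2026) proved that heteroscedasticity identifies the directed acyclic graph (DAG) and all its coefficients even when every candidate instrument is invalid. Their argument learns a causal order recursively and then builds instruments layer by layer. We prove the same theorem, under the same assumptions, by one triangular change of basis. In an instrumental regression of the product of the $i$th and $j$th reduced-form residuals on all the squared residuals, the coefficient of the $i$th square is exactly the total effect of variable $i$ on variable $j$. One matrix inversion then gives the direct effects. The proof needs no recovery of the order, no surrogate instruments, no joint diagonalization and no permutation argument. The resulting formula also yields a closed-form, asymptotically normal estimator.

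## 1 Introduction

Learning a DAG from observational data is difficult when unmeasured variables influence several of the measured ones. Instrumental variables (IVs) help if they satisfy the exclusion restriction. In applications such as genetics, however, a candidate IV may act directly on many variables. It can still be informative if it is associated with the variances of the structural errors but not with their covariances.

Zou, Li and Lin (2026), henceforth ZLL, turned this idea into an identification theorem for linear DAGs of any size (their Theorem 1). This paper gives a proof of that theorem which takes a few lines and produces an explicit formula for the parameters.

### 1.1 Related work

Identification through heteroscedasticity is well established in econometrics (Sentana and Fiorentini, 2001; Rigobon, 2003). The moment conditions used here are due to Lewbel (2012). For two variables, he expressed the covariance between the instruments and the product of the residuals in terms of their covariances with the squared residuals. Our formula extends that calculation to acyclic systems of any size and unknown order. Total effects can also be read directly from a covariance change when an experiment alters only the error variance of one known target (see, e.g., Li, 2026). No such experiments are available here.

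The closest work is ZLL itself. Their proof passes through four lemmas and five propositions. It characterizes the leaves of the graph, removes them inductively to find a causal order, establishes a rank condition for surrogate IVs, and recovers the coefficients by a further induction. The moment expansion and the triangular change of basis that we use both appear in their supplement, and we rederive them below. The coefficients $\gamma_k^{(i,j)}$ of our Proposition 1 appear in their Section 4.1, and the value of $\gamma_i^{(i,j)}$ is implicit in the proof of their Proposition 6. ZLL use only whether this coefficient vanishes. Our observation is that its value already solves the identification problem.

A second route is joint diagonalization. One first shows that two models with the same moments differ by a scaled permutation, and then removes the permutation and the scales, as in Shimizu et al. (2006). Rothenhäusler et al. (2015) follow this route for confounded models observed in several environments, and their algebra can be transferred to the present setting. Milunovich (2026) gives a short account of the first step for conditionally uncorrelated errors. Xu, Hyvärinen and Magliacane (2026) use the second step under latent confounding.

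### 1.2 Our contributions

First, we show that each total causal effect is a coordinate of one observable vector in an observable basis. The theorem of ZLL follows at once. All three proofs start from the same expansion of the observed moments, and the table lists what each must do afterwards.

| Proof | Steps after the moment expansion |
|---|---|
| ZLL | Change basis triangularly; prove a leaf criterion; remove leaves by induction; prove a rank condition for surrogate IVs; recover the coefficients by induction |
| Joint diagonalization | Introduce a second model; prove that it differs from the first by a scaled permutation; exclude nontrivial permutations using the graph; fix the scales |
| This paper | Change basis triangularly; read off one coefficient |

No permutation ambiguity arises in our argument, because each basis vector carries the label of an observed variable from the start.

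Second, the proof expresses the parameters as rational functions of moments of order at most three. The delta method therefore gives asymptotic normality and consistent graph recovery for the plug-in estimator.

### 1.3 Organization

Section 2 sets out the model, Section 3 states the identification results, and Section 4 treats estimation. Section 5 discusses the scope of the argument. Proofs follow the references, with the proof of the main theorem in Section S1.

We write $e_i$ for the $i$th coordinate vector and $I$ for the $p\times p$ identity matrix. A matrix is *unit upper triangular* if it equals $I-N$ with $N$ strictly upper triangular. Its inverse $I+N+\dots+N^{p-1}$ is then also unit upper triangular.

## 2 Causal graphical model

We observe primary variables $Y\in\mathbb R^p$ and auxiliary variables $X\in\mathbb R^q$. Both have finite second moments, and $\operatorname{var}(X)$ is invertible. As in ZLL, they satisfy

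$$
Y=V^\top Y+W^\top X+\varepsilon,\qquad \mathbb E(\varepsilon)=0,\qquad \operatorname{cov}(X,\varepsilon)=0, \tag{1}
$$

with unknown $V\in\mathbb R^{p\times p}$ and $W\in\mathbb R^{q\times p}$. The edge sets are

$$
\mathcal E_1=\{(i,j):V_{ij}\ne0\},\qquad \mathcal E_2=\{(\ell,j):W_{\ell j}\neq0\},
$$

and $\mathcal E_1$ is acyclic. The errors may be correlated, which allows hidden confounding. The matrix $W$ is unrestricted, so no component of $X$ need be a valid IV.

By acyclicity, some numbering of the primary variables makes $V$ strictly upper triangular. Hence the matrix of *total effects*

$$
T:=(I-V)^{-1}
$$

exists and is unit upper triangular in that numbering.

Define the observable quantities $A:=\operatorname{var}(X)^{-1}\operatorname{cov}(X,Y)$ and $Z:=Y-A^\top X$. Solving (1) gives $Y=(WT)^\top X+T^\top\varepsilon$. Since $\operatorname{cov}(X,\varepsilon)=0$, it follows that

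$$
A=WT,\qquad Z=T^\top\varepsilon. \tag{2}
$$

## 3 Causal identification theory

Section 3.1 states the theorem. Section 3.2 identifies the total effects, and Section 3.3 converts them into direct effects and edges.

### 3.1 Identification conditions and main results

The two conditions below are those of ZLL. The covariances in them are understood to exist.

**Assumption 1.** $\operatorname{cov}(X,\varepsilon_i\varepsilon_j)=0$ whenever $i\neq j$.

**Assumption 2.** The vectors $\eta_i:=\operatorname{cov}(X,\varepsilon_i^2)$, $i=1,\dots,p$, are linearly independent.

**Theorem 1** (Zou, Li and Lin, 2026)**.** *Two models of the form (1) that satisfy Assumptions 1 and 2 and give the same distribution of $(Y,X)$ have the same coefficients $(V,W)$ and the same edge sets $(\mathcal E_1,\mathcal E_2)$.*

The two models are not assumed to share a causal order.

### 3.2 Identification of total effects

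Let $\zeta_{ij}:=\operatorname{cov}(X,Z_iZ_j)\in\mathbb R^q$, and form the $q\times p$ matrices

$$
\Phi_\zeta:=(\zeta_{11},\dots,\zeta_{pp}),\qquad \Phi_\eta:=(\eta_1,\dots,\eta_p).
$$

**Proposition 1.** *Under Assumptions 1 and 2, the vectors $\zeta_{11},\dots,\zeta_{pp}$ are linearly independent, and every $\zeta_{ij}$ lies in their span. In the resulting unique expansion, the coefficient of $\zeta_{ii}$ is the total effect of $Y_i$ on $Y_j$:*

$$
\zeta_{ij}=\sum_{k=1}^p\gamma_k^{(i,j)}\zeta_{kk},\qquad \gamma_i^{(i,j)}=T_{ij}. \tag{3}
$$

The expansion in (3) is the population IV regression of $Z_iZ_j$ on $Z_1^2,\dots,Z_p^2$, with an intercept and with instruments $X$. To see why $T_{ij}$ appears, disregard all terms belonging to variables that precede $Y_i$ in a causal order. What is left of $\zeta_{ii}$ is $\eta_i$, and what is left of $\zeta_{ij}$ is $T_{ij}\eta_i$.

**Example 1.** Take $p=3$, with $V_{12}=a$, $V_{23}=b$, $V_{13}=c$ and all other entries zero. Then

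$$
\zeta_{12}=a\,\zeta_{11},\qquad \zeta_{13}=(c+ab)\,\zeta_{11},\qquad \zeta_{23}=ac\,\zeta_{11}+b\,\zeta_{22}.
$$

From (3) we read $T_{12}=a$, $T_{13}=c+ab$, $T_{23}=b$ and $T_{21}=T_{31}=T_{32}=0$. Inverting $T$ returns $V_{13}=T_{13}-T_{12}T_{23}=c$. This remains valid when the two paths from $Y_1$ to $Y_3$ cancel.

### 3.3 Identification of causal effects and directions

Combining (2) and (3) gives the parameters in closed form:

$$
T_{ij}=e_i^\top(\Phi_\zeta^\top\Phi_\zeta)^{-1}\Phi_\zeta^\top\zeta_{ij},\qquad V=I-T^{-1},\qquad W=AT^{-1}. \tag{4}
$$

Evaluating (4) requires no knowledge of the graph or its order.

*Remark 1.* The leaf criterion of ZLL (their Proposition 2) is a special case of (3). The variable $Y_i$ has no children exactly when $e_i^\top(I-V)=e_i^\top$, or equivalently $e_i^\top T=e_i^\top$. By (3), this says that $\zeta_{ij}\in\operatorname{span}\{\zeta_{kk}:k\ne i\}$ for every $j\neq i$.

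## 4 Estimation methodology

Given $n$ independent copies of $(Y,X)$, compute $A$, $Z$ and $\zeta_{ij}$ under the empirical distribution and substitute them into (4). Call the result $(\hat V,\hat W)$, and set it to zero if a required inverse does not exist. For a threshold $\lambda_n>0$, put

$$
\hat{\mathcal E}_1=\{(i,j):|\hat V_{ij}|\ge\lambda_n\},\qquad
\hat{\mathcal E}_2=\{(\ell,j):|\hat W_{\ell j}|\ge\lambda_n\}.
$$

**Corollary 1.** *Let $p$ and $q$ be fixed, let Assumptions 1 and 2 hold, and let $(Y,X)$ have finite sixth moments. Then $\sqrt n(\hat V-V,\hat W-W)$ converges in distribution to a centered, possibly degenerate, normal law. If $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$, then*

$$
\mathbb P(\hat{\mathcal E}_1=\mathcal E_1,\ \hat{\mathcal E}_2=\mathcal E_2)\to1.
$$

This estimator differs from the CHARGE estimator of ZLL. We make no claim about its relative efficiency, and its graph need not be acyclic in a finite sample.

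## 5 Discussion

Under the assumptions of ZLL, the total effects can be identified before anything is known about the causal order. An order is needed only to verify formula (4).

The formula does depend on both acyclicity and full rank. With feedback between two variables, Assumption 1 gives

$$
(1+V_{12}V_{21})\,\zeta_{12}=V_{12}\,\zeta_{11}+V_{21}\,\zeta_{22},
$$

so recovering the effects requires solving a quadratic equation, as in Rigobon (2003) and Lewbel (2012). If the $\eta_i$ are linearly dependent, the expansion in (3) is no longer unique. Joint diagonalization can handle some models of both kinds (Rothenhäusler et al., 2015), but they lie outside Theorem 1.

# Supplement

## S1 Proofs for Section 3

### S1.1 Proof of Proposition 1

The statement is unaffected by renumbering the primary variables, so we may assume that $T$ is unit upper triangular. By (2) and Assumption 1, for all $i$ and $j$,

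$$
\zeta_{ij}=\sum_{k,m}T_{ki}T_{mj}\operatorname{cov}(X,\varepsilon_k\varepsilon_m)
=T_{ij}\,\eta_i+\sum_{k<i}T_{ki}T_{kj}\,\eta_k. \tag{S1}
$$

Taking $j=i$ gives $\Phi_\zeta=\Phi_\eta S$, where the matrix $S$ with entries $S_{ki}=T_{ki}^2$ is unit upper triangular. By Assumption 2, the $\zeta_{kk}$ are therefore linearly independent.

Since $S^{-1}$ is also unit upper triangular, each $\eta_k$ equals $\zeta_{kk}$ plus a linear combination of the $\zeta_{mm}$ with $m<k$. Substitute these expressions into the right side of (S1). The vector $\zeta_{ii}$ arises only from the term $T_{ij}\eta_i$, so its coefficient is $T_{ij}$. ∎

### S1.2 Proof of Theorem 1

The distribution of $(Y,X)$ determines $A$ and all the $\zeta_{ij}$. By Proposition 1 it determines $T$. It therefore determines $V=I-T^{-1}$ and, by (2), $W=AT^{-1}$. The edge sets are the supports of these two matrices. ∎

## S2 Extension to partially linear models

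ZLL also consider the model in which $W^\top X$ in (1) is replaced by an unknown function $f(X)$ and $\mathbb E(\varepsilon\mid X)=0$. In that model, set $Z:=Y-\mathbb E(Y\mid X)$. Then $Z=T^\top\varepsilon$, which is the only property of $Z$ used in Section S1.1. Under Assumptions 1 and 2, Proposition 1 thus holds unchanged and identifies $V$. The identity $f(X)=(I-V^\top)\mathbb E(Y\mid X)$ then identifies $f$ almost everywhere with respect to the law of $X$.

## S3 Proof for Section 4

We use the delta method (van der Vaart, 1998, Theorem 3.1): if $\sqrt n(\hat m-m)$ converges in distribution to $G$ and $g$ is differentiable at $m$, then $\sqrt n\{g(\hat m)-g(m)\}$ converges in distribution to $g'(m)G$.

*Proof of Corollary 1.* Let $m$ collect the moments of $(Y,X)$ of orders one to three, and let $\hat m$ be its sample version. Since sixth moments are finite, $\sqrt n(\hat m-m)$ has a centered normal limit.

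The definitions of $A$ and $\zeta_{ij}$, together with (4), give a rational map $g$ with $(V,W)=g(m)$. The three matrices it inverts, namely $\operatorname{var}(X)$, $\Phi_\zeta^\top\Phi_\zeta$ and $T$, are nonsingular at $m$. Hence $g$ is smooth near $m$, and $(\hat V,\hat W)=g(\hat m)$ with probability tending to one. The delta method gives the first claim.

It follows that the largest entrywise estimation error is $O_p(n^{-1/2})$, so it is below $\lambda_n$ with probability tending to one. For large $n$, every nonzero entry of $(V,W)$ has absolute value at least $2\lambda_n$. When both statements hold, thresholding at $\lambda_n$ selects exactly the nonzero entries. ∎
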